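# A short proof of strong convergence of an inertial viscosity method for split systems of minimization problems

Claude

*Autonomous unpublished manuscript*

**Abstract:** Gebrie and Wangkeeree introduced an inertial viscosity algorithm with self-adaptive step sizes for split systems of convex minimization problems in real Hilbert spaces. Their main theorem states that it converges strongly whenever the system has a solution and the parameters satisfy their conditions. We give a short proof under the same hypotheses. Besides the usual descent estimate for the proximal step, it rests on one inequality for the unsquared distance to the limit. It needs no preliminary bound on the iterates, no division into monotone and nonmonotone cases, and no auxiliary lemma on real sequences. It also avoids a weak lower semicontinuity assertion in the original argument, which we show can fail in infinite dimensions.

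**Keywords:** split minimization, proximal mapping, viscosity approximation, inertial extrapolation, strong convergence

**MSC 2020:** 47H09, 47J25, 65K10, 90C25

## 1 Introduction

In what follows, $H_1$ and $H_2$ are real Hilbert spaces, $A:H_1\to H_2$ is a bounded linear operator with adjoint $A^*$, and $I$ is the identity. Put $\Phi=\{1,\dots,N\}$ and $\Psi=\{1,\dots,M\}$. Let $f_i:H_1\to\mathbb R\cup\{+\infty\}$ $(i\in\Phi)$ and $g_j:H_2\to\mathbb R\cup\{+\infty\}$ $(j\in\Psi)$ be proper, convex and lower semicontinuous. The *split system of minimization problems* asks for a point of

$$
\Gamma=\Big\{x\in\bigcap_{i\in\Phi}\arg\min f_i:\ Ax\in\bigcap_{j\in\Psi}\arg\min g_j\Big\}. \tag{1}
$$

For indicator functions this is the multiple-set split feasibility problem of Censor et al. [1]. For $N=M=1$ it is the problem treated by Moudafi and Thakur [2], who adapted the step sizes of López et al. [3] so that $\|A\|$ need not be known. Strongly convergent methods for that case appear in [4,5].

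Gebrie and Wangkeeree [6] combined such step sizes with the inertial extrapolation of Polyak [7] and the viscosity approximation of Moudafi [8]. Their main result [6, Theorem 3.2] says that, if $\Gamma\neq\emptyset$ and Assumption 1 below holds, the iterates $x_n$ converge strongly to the point $\bar x=P_\Gamma V(\bar x)$. Here $V$ is the contraction used in the viscosity step and $P_\Gamma$ is the metric projection onto $\Gamma$.

Their proof follows the standard plan for such results. One first shows that the iterates are bounded. One then expands $a_n=\|x_n-\bar x\|^2$, controls the cross terms caused by inertia, and reaches a recursion

$$
a_{n+1}\le(1-\tau_n)a_n+\tau_nb_n. \tag{2}
$$

Finally, one applies Xu's lemma [9] if $\{a_n\}$ is eventually nonincreasing, and Maingé's lemma [10] otherwise.

The last stage has known shortcuts. Saejung and Yotkaew [11] and He and Yang [12] handle both cases inside a single lemma on real sequences. Another known device is to include the descent term, divided by $\tau_n$, in $b_n$, and to verify $\limsup b_n\le0$ before applying Xu's lemma; compare [13]. General convergence theorems for sequences of quasinonexpansive mappings are given in [14,15]. More recently, Barros et al. [16, Lemma 3.1 and Theorem 3.3] treated the case of a fixed anchor in $\mathbb R^n$ through a further lemma on real sequences. The shortest routes to the theorem of [6] that we know still require boundedness, a recursion like (2), and a convergence lemma for that recursion.

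Our purpose is to remove all three. Let $r_n=\|x_n-\bar x\|$, let $\alpha_n$ be the viscosity weights, and let $\kappa=(1-\gamma)/2$, where $\gamma$ is the contraction constant of $V$. Under the hypotheses of [6], we show directly that, for every $\eta>0$,

$$
r_{n+1}\le\max\{\eta,\ (1-\kappa\alpha_n)r_n\}\quad\text{for all sufficiently large }n. \tag{3}
$$

Since $\sum\alpha_n=\infty$, convergence is then immediate. The reason (3) is easy to prove is that it asks for only half of the contraction that the viscosity step provides. At any index where (3) fails, the other half remains in the estimate as a term $\kappa r_n$. This term first bounds $r_n$ along those indices and then forces it to zero.

The idea of examining the indices at which the distance fails to decrease is due to Maingé [10]. Lemma 2.1 below is a case of Browder's demiclosedness principle [17], and the computation in Lemma 3.1 is the descent estimate of [2,3,6]. Both are proved here in full. What we have not found elsewhere is the direct derivation of (3) from the single inequality (12).

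Section 2 lists the textbook facts we use, and Section 3 contains the algorithm and the proof. Section 4 gives an example concerning one step of the argument in [6]. Section 5 concludes.

## 2 Preliminary

We write $\to$ for norm convergence and $\rightharpoonup$ for weak convergence. If $B\subset\mathbb N$ is infinite, "along $B$" refers to the subsequence indexed by $B$. In a real Hilbert space $H$, weakly convergent sequences are bounded, and bounded sequences have weakly convergent subsequences. We also use Banach's fixed point theorem and the following two facts; see [18].

**(P1)** If $C\subset H$ is nonempty, closed and convex, then $P_C$ is nonexpansive, and $\langle x-P_Cx,\,q-P_Cx\rangle\le0$ for all $x\in H$ and $q\in C$.

**(P2)** Let $f:H\to\mathbb R\cup\{+\infty\}$ be proper, convex and lower semicontinuous, and let $\lambda>0$. Denote by $\operatorname{prox}_{\lambda f}(x)$ the unique minimizer of $f+\frac1{2\lambda}\|\cdot-x\|^2$, and put $R=I-\operatorname{prox}_{\lambda f}$. Then the zeros of $R$ are exactly the minimizers of $f$, and $R$ is firmly nonexpansive:

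$$
\|Rx-Ry\|^2\le\langle Rx-Ry,\,x-y\rangle\qquad(x,y\in H). \tag{4}
$$

**Lemma 2.1.** *Let $R:H\to H$ satisfy (4). If $u_n\rightharpoonup u$ and $Ru_n\to0$, then $Ru=0$.*

*Proof.* Take $x=u_n$ and $y=u$ in (4). The left side tends to $\|Ru\|^2$. The right side tends to $0$, because $Ru_n-Ru$ converges in norm and $u_n-u\rightharpoonup0$. □

## 3 Main result

We keep the notation of [6]. Fix $\lambda>0$. For $x\in H_1$, $i\in\Phi$ and $j\in\Psi$, set

(I) $\nabla l_i(x)=(I-\operatorname{prox}_{\lambda f_i})x$ and $l_i(x)=\frac12\|\nabla l_i(x)\|^2$;

(II) $l(x)=l_{i_x}(x)$ and $\nabla l(x)=\nabla l_{i_x}(x)$, where $i_x$ is any index maximizing $l_i(x)$;

(III) $\nabla h_j(x)=A^*(I-\operatorname{prox}_{\lambda g_j})Ax$ and $h_j(x)=\frac12\|(I-\operatorname{prox}_{\lambda g_j})Ax\|^2$;

(IV) $\theta_j(x)=\max\{\|\nabla h_j(x)\|,\|\nabla l(x)\|\}$.

The symbol $\nabla$ is only part of the notation and does not assert differentiability.

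**Assumption 1.** The parameters satisfy, for all $n\ge1$ and $j\in\Psi$:

(C1) $\alpha_n\in(0,1)$, $\alpha_n\to0$ and $\sum_n\alpha_n=\infty$;

(C2) $\varepsilon_n>0$ and $\varepsilon_n/\alpha_n\to0$;

(C3) $\xi_n^{(j)}\ge\xi$ for a constant $\xi>0$, and $\sum_{j\in\Psi}\xi_n^{(j)}=1$;

(C4) $\rho_n\in(0,2)$ and $\liminf_n\rho_n(2-\rho_n)>0$.

**Algorithm 1** (Gebrie and Wangkeeree [6]). Fix a contraction $V:H_1\to H_1$ with constant $\gamma\in[0,1)$, numbers $\beta\in[0,1)$ and $\widehat\Theta>0$, and points $x_0,x_1\in H_1$. For $n=1,2,\dots$, carry out the following steps.

**Step 1.** Pick any $\beta_n\in[0,\beta]$ with $\beta_n\|x_n-x_{n-1}\|\le\varepsilon_n$, and put
$$y_n=x_n+\beta_n(x_n-x_{n-1}).$$

**Step 2.** For $j\in\Psi$, let $\Theta_j(y_n)$ be $\theta_j(y_n)$ if this is nonzero, and $\widehat\Theta$ otherwise. Put
$$
\mu_n^{(j)}=\rho_n\frac{h_j(y_n)+l(y_n)}{\Theta_j^2(y_n)},\qquad
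z_n=y_n-\frac12\sum_{j\in\Psi}\xi_n^{(j)}\mu_n^{(j)}\big(\nabla h_j(y_n)+\nabla l(y_n)\big).
$$

**Step 3.** Put $x_{n+1}=\alpha_nV(y_n)+(1-\alpha_n)z_n$.

**Remark.** The condition in Step 1 is equivalent to the condition $0\le\beta_n\le\bar\beta_n$ of [6]. We use it only through

$$
\|y_n-x_n\|\le\varepsilon_n. \tag{5}
$$

The next lemma contains all we need about Step 2.

**Lemma 3.1.** *Let Assumption 1 hold, let $\bar x\in\Gamma$, and put $\delta_n=\|y_n-\bar x\|-\|z_n-\bar x\|$.*

*(a) For every $n$, $\delta_n\ge0$.*

*(b) If $\delta_n\to0$ and $y_n\rightharpoonup q$ along an infinite set $B\subset\mathbb N$, then $y_n-z_n\to0$ along $B$, and $q\in\Gamma$.*

*Proof.* Write

$$
s_n^{(j)}=h_j(y_n)+l(y_n),\qquad d_n^{(j)}=\tfrac12\big(\nabla h_j(y_n)+\nabla l(y_n)\big),\qquad \sigma_n=\sum_{j\in\Psi}\xi_n^{(j)}\mu_n^{(j)}s_n^{(j)}\ge0 .
$$

Then

$$
\langle d_n^{(j)},y_n-\bar x\rangle\ge s_n^{(j)},\qquad \mu_n^{(j)}\|d_n^{(j)}\|^2\le\rho_ns_n^{(j)}. \tag{6}
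$$

The first inequality is the average of (4) for $I-\operatorname{prox}_{\lambda f_i}$, with $i=i_{y_n}$, at $(y_n,\bar x)$ and (4) for $I-\operatorname{prox}_{\lambda g_j}$ at $(Ay_n,A\bar x)$; these mappings vanish at $\bar x$ and $A\bar x$, respectively. The second holds because $\|d_n^{(j)}\|\le\theta_j(y_n)\le\Theta_j(y_n)$.

Since $y_n-z_n=\sum_j\xi_n^{(j)}\mu_n^{(j)}d_n^{(j)}$, (6) and the convexity of $\|\cdot\|^2$ give

$$
\langle y_n-z_n,y_n-\bar x\rangle\ge\sigma_n,\qquad\|y_n-z_n\|^2\le\rho_n\sigma_n. \tag{7}
$$

Therefore

$$
\|y_n-\bar x\|^2-\|z_n-\bar x\|^2=2\langle y_n-z_n,y_n-\bar x\rangle-\|y_n-z_n\|^2\ge(2-\rho_n)\sigma_n, \tag{8}
$$

which proves (a).

For (b), take all limits along $B$. The left side of (8) is at most $2\delta_n\|y_n-\bar x\|$, which tends to $0$. By (C4), both $\rho_n$ and $2-\rho_n$ are bounded away from $0$. Hence $\sigma_n\to0$, and $y_n-z_n\to0$ by (7).

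Let $L=2\max\{1,\|A\|^2\}$. If $s_n^{(j)}>0$, then $d_n^{(j)}\neq0$ by (6), so $\Theta_j^2(y_n)=\theta_j^2(y_n)\le Ls_n^{(j)}$ and $\mu_n^{(j)}\ge\rho_n/L$. It follows that
$$\xi\rho_ns_n^{(j)}\le L\sigma_n,$$
which is also true when $s_n^{(j)}=0$. Thus $s_n^{(j)}\to0$ for every $j$. As $l_i\le l$, we obtain
$$(I-\operatorname{prox}_{\lambda f_i})y_n\to0,\qquad(I-\operatorname{prox}_{\lambda g_j})Ay_n\to0\qquad(i\in\Phi,\ j\in\Psi).$$
Since $y_n\rightharpoonup q$ and $Ay_n\rightharpoonup Aq$, Lemma 2.1 and (P2) give $q\in\Gamma$. □

**Theorem 3.2** ([6, Theorem 3.2]). *Suppose that $\Gamma\neq\emptyset$ and that Assumption 1 holds. Then there is exactly one point $\bar x\in\Gamma$ with $\bar x=P_\Gamma V(\bar x)$, and every sequence $\{x_n\}$ produced by Algorithm 1 converges to $\bar x$ in norm.*

*Proof.* The set $\Gamma$ is closed and convex, so $P_\Gamma V$ is a contraction and has a unique fixed point $\bar x$. Put $v=V(\bar x)-\bar x$. By (P1),

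$$
\langle v,q-\bar x\rangle\le0\qquad(q\in\Gamma). \tag{9}
$$

Let $r_n=\|x_n-\bar x\|$ and $\kappa=(1-\gamma)/2$, and let $\delta_n\ge0$ be as in Lemma 3.1. Fix $\eta>0$.

**Claim 1:** *For all sufficiently large $n$, $r_{n+1}\le\max\{\eta,(1-\kappa\alpha_n)r_n\}$.*

Suppose instead that there is an infinite set $B$ with

$$
r_{n+1}>\eta\quad\text{and}\quad r_{n+1}>(1-\kappa\alpha_n)r_n\qquad(n\in B). \tag{10}
$$

For $n\in B$, take the inner product of the identity
$$
x_{n+1}-\bar x=\alpha_n\big(V(y_n)-V(\bar x)\big)+(1-\alpha_n)(z_n-\bar x)+\alpha_nv
$$
with the unit vector $w_n=(x_{n+1}-\bar x)/r_{n+1}$. The Cauchy–Schwarz inequality and (5) give

$$
\begin{aligned}
r_{n+1}&\le\alpha_n\gamma\|y_n-\bar x\|+(1-\alpha_n)\big(\|y_n-\bar x\|-\delta_n\big)+\alpha_n\langle v,w_n\rangle\\
&\le(1-2\kappa\alpha_n)r_n+\varepsilon_n-(1-\alpha_n)\delta_n+\alpha_n\langle v,w_n\rangle .
\end{aligned} \tag{11}
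$$

Comparing this with (10) and dividing by $\alpha_n$, we get

$$
\kappa r_n+\frac{1-\alpha_n}{\alpha_n}\,\delta_n\ \le\ \langle v,w_n\rangle+\frac{\varepsilon_n}{\alpha_n}\qquad(n\in B). \tag{12}
$$

For the rest of this claim, all bounds and limits are along $B$. Both terms on the left of (12) are nonnegative, and the right side is bounded. Hence $r_n$ is bounded and, since $\alpha_n\to0$, we have $\delta_n\to0$. By (5) and Lemma 3.1(a), $y_n$, $V(y_n)$ and $z_n$ are bounded too. After shrinking $B$, we may assume that $y_n\rightharpoonup q$. Lemma 3.1(b) gives $q\in\Gamma$ and $z_n\rightharpoonup q$, so
$$x_{n+1}=z_n+\alpha_n\big(V(y_n)-z_n\big)\rightharpoonup q.$$

By (9), $\langle v,x_{n+1}-\bar x\rangle$ therefore has a nonpositive limit. As $r_{n+1}>\eta$, this gives $\limsup\langle v,w_n\rangle\le0$, and (12) forces $r_n\to0$. But then (11) gives $r_{n+1}\le r_n+\varepsilon_n+\alpha_n\|v\|\to0$, contradicting $r_{n+1}>\eta$.

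**Claim 2:** *For all sufficiently large $n$, $r_n\le\eta$.*

Choose $m$ so that the inequality of Claim 1 holds for all $n\ge m$. By induction,
$$
r_{n+1}\le\max\Big\{\eta,\ r_m\prod_{k=m}^n(1-\kappa\alpha_k)\Big\}\qquad(n\ge m).
$$
The product is at most $\exp(-\kappa\sum_{k=m}^n\alpha_k)$, which tends to $0$ by (C1). This proves Claim 2.

Since $\eta>0$ was arbitrary, $x_n\to\bar x$. □

**Remark.** The functions $f_i$ and $g_j$ enter the proof only through (4) and the closedness and convexity of $\Gamma$. If $T:H\to H$ is firmly nonexpansive, then $I-T$ satisfies (4) and the fixed point set of $T$ is closed and convex [18]. The proof is therefore unchanged when the proximal mappings are replaced by firmly nonexpansive self-mappings of $H_1$ and $H_2$, and the sets of minimizers in (1) by their fixed point sets, provided the resulting $\Gamma$ is nonempty. This covers the feasibility, inclusion and equilibrium problems discussed in [6]. The choice $N=M=1$ gives [6, Corollary 1].

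## 4 An example

To place weak cluster points in $\Gamma$, the proof in [6] invokes weak lower semicontinuity of $l_i$ and $h_j$. This property holds when $f_i$ and $g_j$ are indicator functions, and it holds in finite dimensions. It does not hold in general.

**Example.** Let $H_1=H_2=\ell^2$, with standard basis $\{e_k\}$. Take $A=I$, $\lambda=1$, $N=M=1$ and
$$f_1(x)=g_1(x)=\|x\|+\langle e_1,x\rangle .$$
This function is convex, continuous and nonnegative, and it vanishes at $0$, so $0\in\Gamma$. Completing the square gives $\operatorname{prox}_{f_1}(x)=\operatorname{prox}_{\|\cdot\|}(x-e_1)$. Since $\operatorname{prox}_{\|\cdot\|}(u)=u-u/\max\{1,\|u\|\}$, we have
$$
(I-\operatorname{prox}_{f_1})x=e_1+\frac{x-e_1}{\max\{1,\|x-e_1\|\}} .
$$
Now $2e_1+e_k\rightharpoonup2e_1$, whereas
$$
l_1(2e_1+e_k)=\frac12\Big\|e_1+\frac{e_1+e_k}{\sqrt2}\Big\|^2=1+\frac1{\sqrt2}<2=l_1(2e_1)\qquad(k\ge2).
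$$
Thus $l_1=h_1$ is not weakly lower semicontinuous.

The statement of the theorem in [6] is unaffected. Only sequences whose residuals tend to zero matter, and Lemma 2.1 applies to those.

## 5 Conclusions

We have proved the strong convergence theorem of Gebrie and Wangkeeree under its original hypotheses. The proof retains the descent estimate and one use of weak compactness. Inequality (12) takes the place of the boundedness argument, the squared recursion with its inertial cross terms, and the lemmas on real sequences. Inertia contributes only the term $\varepsilon_n/\alpha_n$ to that inequality, so the same proof applies to any choice of $y_n$ with $\|y_n-x_n\|=o(\alpha_n)$.
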